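\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On Pairs of $f$-divergences and the Sample Size Needed to Separate Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observations are needed to decide between $D_f\le a$ and
$D_g\ge b$ on $k$ cells, when $a>0$ is fixed, $b$ is fixed strictly between the
boundary of the joint range and the maximum of $D_g$, and $k\to\infty$. Suppose
that the reference distribution is uniform and that $f$ and $g$ are finite at
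zero and of doubling growth. For all but countably many $b$ the answer is either
of order $k^{1-1/m}$ or equal to $(c+o(1))k/\ln k$. Here $m$ is the least degree
of a polynomial, and $2\sqrt c$ the least exponential type of an entire function
of $\sqrt t$, that fits inside a pointwise inequality between $f(t)$ and $g(t)$.
For two unknown distributions and bounded divergences we find the constant in
front of $k/\ln k$ for every such $b$. We also determine the limiting minimax
error for estimating entropy, or a bounded $f$-divergence, from $ck/\ln k$
observations.
\end{abstract}

\section{Divergences and tolerant tests of fit}

\IEEEPARstart{T}{he} joint range of two $f$-divergences was determined by
Harremo\"es and Vajda \cite{HV}, who showed that it is the convex hull of the
values taken on a two-element set. An extension to several divergences is given
in \cite{GSS}. One motive for \cite{HV} was to compare divergences in tests of
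goodness of fit, a question its authors studied for a growing number of cells in
\cite{HV2}. The joint range tells us when the two statements
\begin{equation}
H_0:\ D_f(P,Q)\le a,\qquad H_1:\ D_g(P,Q)\ge b \label{hyp}
\end{equation}
exclude each other. We ask how many observations it takes to see which of them
is true. This is called tolerant testing, because $H_0$ allows some deviation
from the model.

For a convex function $f$ on $(0,\infty)$ with $f(1)=0$, write $f(0)$ for its
limit at zero and put $f^*(0)=\lim_{t\to\infty}f(t)/t$. On $k$ cells,
\[
D_f(P,Q)=\sum_{i=1}^k q_if(p_i/q_i),
\]
where a term with $q_i=0$ means $p_if^*(0)$ and $0\cdot\infty=0$. The largest
value of $D_f$ is $D_f^{\max}=f(0)+f^*(0)$. Adding a multiple of $t-1$ to $f$
does not change $D_f$, so we always take $f\ge0$. We call $f$ \emph{bounded} if
$D_f^{\max}<\infty$. We call it \emph{moderate} if $f(0)<\infty$ and
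$F(t)=1+t+f(t)$ satisfies $F(2t)\le CF(t)$ for all $t\ge0$. Throughout, $C$
denotes a constant that does not depend on $k$, $n$ or the distributions $P,Q$.

\begin{example}
The function $|t-1|$, which gives the total variation $\|P-Q\|_1$, is bounded.
So are the functions behind the Hellinger, LeCam and Jensen--Shannon
divergences. Bounded functions are moderate. The power functions
\[
\phi_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},\qquad
\phi_1(t)=t\ln t-t+1
\]
are moderate for all $\alpha>0$. They include information divergence
($\alpha=1$) and the $\chi^2$-divergence ($\alpha=2$). Reversed information
divergence is not moderate.
\end{example}

We consider two problems, indexed by the number $d$ of unknown distributions.
The assumptions below remain in force in the whole paper.
\begin{itemize}
\item $d=1$: $Q$ is uniform, we have $n$ independent observations from $P$, and
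$f$ and $g$ are moderate.
\item $d=2$: we have $n$ independent observations from each of $P$ and $Q$, and
$f$ and $g$ are bounded.
\end{itemize}
The thresholds $a>0$ and $b$ are fixed. Let $e_k(n)$ be the infimum, over
randomized tests, of the sum of the worst error probability under $H_0$ and the
worst error probability under $H_1$. For $0<\delta<1$ let $n_k(\delta)$ be the
least $n$ with $e_k(n)\le\delta$.

Orders of magnitude are known for particular pairs. Without tolerance, testing
uniformity in total variation takes order $\sqrt k$ observations \cite{Pan}.
Valiant and Valiant \cite{VV1,VV2} found the order $k/\ln k$ for tolerant
testing in total variation and for estimating entropy. Minimax rates, up to
constant factors, are given in \cite{WY,JVHW,JHW}. For total variation the
dependence on both thresholds is known up to a logarithmic factor \cite{CJKL};
see also \cite{KMWB}. The work closest to ours is that of Daskalakis, Kamath and
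Wright \cite{DKW}. They allow arbitrary reference distributions and tabulate the
orders for well separated thresholds and pairs formed from total variation and
the Hellinger, information and $\chi^2$-divergences. The order $k^{1-1/m}$
occurs for R\'enyi entropy of integer order $m$ \cite{AOST}. As far as we know,
the constant in front of $k/\ln k$ has not been determined, or shown to exist,
for any pair.

In this paper we show that the sample size is governed by a refinement of the
joint range. For $d=1$, a supporting line of the joint range corresponds to a
pointwise inequality
\[
g(t)\le b+\xi(f(t)-a)+\gamma(t-1),\qquad \xi\ge0 .
\]
What matters for testing is the simplest function that can be inserted between
the two sides. Apart from countably many values of $b$, there are only two cases
when the problem is nontrivial. If a polynomial can be inserted, and $m$ is the
least possible degree, then $n_k(\delta)$ has order $k^{1-1/m}$. Otherwise
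\[
n_k(\delta)\sim\frac{\tau^2}{4}\,\frac{k}{\ln k}\qquad\text{for every }
\delta\in(0,1),
\]
where $\tau$ is the least exponential type of an even entire function of
$\sqrt t$ that can be inserted. For $d=2$ only the second case occurs, with
functions of two variables, and no $b$ strictly between the boundary of the
joint range and $D_g^{\max}$ is exceptional. The precise statement is
Theorem~\ref{main}, and Theorem~\ref{est} is its counterpart for estimation. The
constant is the value of an extremal problem, which we do not solve in closed
form. Section~\ref{ex} gives its asymptotics for total variation and for entropy.

Several ingredients are borrowed. The duality between approximation and moment
matching comes from \cite{LNS,VV2,WY,JVHW} and is treated in general in
\cite{PW}. Matching a fixed number of moments goes back to \cite{RRSS}. Cai and
Low \cite{CL} obtained a sharp constant by polynomial approximation in a
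Gaussian model. Laguerre polynomials appear in the lower bounds of
\cite{VV1,JPW}, and an auxiliary sample is used to sort cells by size in
\cite{WY,JVHW}. The step that gives exact constants here is to replace
polynomials by functions of exponential type. For these the variance of an
unbiased estimator and the distance between Poisson mixtures are controlled by
the same exponent, as (\ref{second}) and (\ref{parseval}) show.

\section{Joint range at finite resolution}

Let $\Omega=[0,\infty)^d$ and $\one=(1,\dots,1)$. We write $|\cdot|$ for the
$\ell^1$-norm and $\|\cdot\|$ for the Euclidean norm, and we square vectors
coordinatewise. Cell $i$ is represented by $t_i=kp_i$ if $d=1$ and by
$t_i=(kp_i,kq_i)$ if $d=2$. For $d=2$ the letter $f$ also denotes the continuous
extension to $\Omega$ of $(p,q)\mapsto qf(p/q)$, and likewise for $g$. With
$\langle h\rangle=k^{-1}\sum_ih(t_i)$ we have in both problems
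\[
\langle t\rangle=\one,\qquad \langle f\rangle=D_f(P,Q),\qquad
\langle g\rangle=D_g(P,Q).
\]
Put $F(t)=1+|t|+f(t)$ and $G(t)=1+|t|+g(t)$.

\begin{lemma}\label{reg}
There are an integer $M\ge2$ and a nondecreasing function $\varpi$, with
$\varpi(0+)=0$ and $\varpi(r)\le C(1+r)^M$, such that $G(t)\le C(1+|t|)^M$ and
\begin{equation}
|g(u)-g(t)|\le G(t)\,\varpi\Big(\frac{|u-t|}{1+|t|}\Big),\qquad u,t\in\Omega.
\label{mod}
\end{equation}
The same holds for $f$ and $F$, with the same $M$. For $g=\phi_1$ one may take
$\varpi(r)=C(\sqrt r+r^M)$ in (\ref{mod}).
\end{lemma}

\begin{IEEEproof}
Let $r=|u-t|/(1+|t|)$. For $d=2$ the function $g$ is homogeneous, so we may
divide $u$ and $t$ by $1+|t|$. The claim then follows from linear growth and
uniform continuity on compact sets.

For $d=1$ we have $u\le2(1+r)\max(t,1)$. Convexity and doubling give
$G(u)\le C(1+r)^MG(t)$ for some $M$. This proves the growth bound and settles
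$r\ge1/4$. Let $r<1/4$. If $t\ge1$, then $0\le g\le CG(t)$ on $[0,2t]$. Hence
the slope of $g$ on $[t/2,3t/2]$ is at most $CG(t)/t$ in modulus, and
$|g(u)-g(t)|\le CrG(t)$. If $t<1$ we use uniform continuity on $[0,2]$, where
$\phi_1$ is H\"older continuous of order $1/2$.
\end{IEEEproof}

\begin{definition}
For $c\ge0$ let $\cE_c$ be the space of entire functions $h$ on $\mathbb C^d$,
real on $\Omega$, such that for some $C$ and $J$
\[
|h(z^2)|\le C(1+\|z\|^2)^J\exp\big(2\sqrt c\,\|\im z\|\big),\qquad
z\in\mathbb C^d .
\]
Let $\cE^{(m)}$, $m\ge1$, be the space of real polynomials of degree at most $m$,
and let $\cE_\infty$ be the space of all continuous functions on $\Omega$. A
function $h$ is a \emph{certificate of level $b$} if there are $\xi\ge0$ and
$\gamma\in\mathbb R^d$ with
\begin{equation}
g(t)\le h(t)\le b+\xi(f(t)-a)+\gamma\cdot(t-\one),\qquad t\in\Omega.
\label{cert}
\end{equation}
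The infima of the levels of certificates in $\cE_c$, $\cE^{(m)}$ and $\cE_\infty$
are denoted by $B_c$, $B^{(m)}$ and $B_\infty$. They depend on $f$, $g$ and $a$,
and may be infinite.
\end{definition}

A certificate of level $b$ satisfies $D_g\le\langle h\rangle$ always, and
$\langle h\rangle\le b$ under $H_0$.

We use the Phragm\'en--Lindel\"of theorem in the following form
\cite[Ch.~6]{Boas}. If $\Phi$ is holomorphic and of exponential type at most
$\tau$ in the closed upper half-plane, and $|\Phi|\le1$ on $\mathbb R$, then
$|\Phi(\zeta)|\le e^{\tau\im\zeta}$. In particular, for $d=1$ the growth
condition defining $\cE_c$ says that $h(x^2)$ has exponential type at most
$2\sqrt c$ and polynomial growth on $\mathbb R$.

\begin{lemma}\label{compact}
If $h\in\cE_c$ and $|h(t)|\le(1+|t|)^N$ on $\Omega$ for an integer $N$, then
\begin{equation}
|h(z^2)|\le4^N(1+\|z\|^2)^N\exp\big(2\sqrt c\,\|\im z\|\big). \label{pl}
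\end{equation}
Consequently, if $h_j\in\cE_{c_j}$, $c_j\to c<\infty$ and
$|h_j|\le C(1+|t|)^N$ on $\Omega$, then a subsequence converges locally
uniformly to a member of $\cE_c$. For $c=0$ the limit is a polynomial of degree
at most $N$.
\end{lemma}

\begin{IEEEproof}
Write $z=x+iye$, with $x$ real, $e$ a real unit vector and $y\ge0$. The function
\[
\Phi(\zeta)=2^{-N}\big(\zeta+i\sqrt{1+\|x\|^2}\big)^{-2N}\,
h\big((x+\zeta e)^2\big)
\]
is bounded by $1$ on $\mathbb R$ and has type at most $2\sqrt c$ in the upper
half-plane. Its bound at $\zeta=iy$ gives (\ref{pl}). The other claims follow
from the theorems of Montel and Liouville.
\end{IEEEproof}

The next lemma will be applied to two families of upper bounds,
\begin{align*}
V_{\rm test}&=\{b+\xi(f-a)+\gamma\cdot(t-\one):\ \xi\ge0,\ \gamma\in\mathbb R^d\},\\
V_{\rm est}&=\{g+2\varepsilon+\gamma\cdot(t-\one):\ \gamma\in\mathbb R^d\}.
\end{align*}

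\begin{lemma}\label{dual}
Let $\cE$ be one of the spaces above, let $V$ be one of these two families, and
let $N>M$ be an integer. Assume that there are no $h\in\cE$ and $v\in V$ with
$g\le h\le v$. Then there are probability measures $\mu,\nu$ on $\Omega$, with
mean $\one$ and finite $N$-th moments, such that
\begin{equation}
\int h\,d\mu=\int h\,d\nu\quad\text{for all }h\in\cE\text{ with }
|h|\le C(1+|t|)^{N-1}. \label{match}
\end{equation}
For $V_{\rm test}$ they satisfy $\int f\,d\mu<a$ and $\int g\,d\nu>b$. For
$V_{\rm est}$ they satisfy $\int g\,d\nu-\int g\,d\mu>2\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Put $w=(1+|t|)^N$. Let $\mathcal C$ be the Banach space of continuous $\varphi$
with $\varphi/w\to0$ at infinity, normed by $\sup|\varphi|/w$. Its dual consists
of the signed measures that integrate $w$. Consider the convex set
\[
\mathcal K=\{(\varphi,\psi)\in\mathcal C^2:\ g-\varphi\le h\le v+\psi
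\text{ for some }h\in\cE\cap\mathcal C,\ v\in V\}.
\]
Suppose that points of $\mathcal K$ converge to $(0,0)$, and let $h_j,v_j$ be the
corresponding functions. Eventually $v_j\ge-w$. Evaluation at $\one$ bounds the
multipliers $\xi_j$, because $a>0$. Evaluation at $\one$ plus or minus a
coordinate vector then bounds $\gamma_j$. So along a subsequence
$v_j\to v\in V$, and $|h_j|\le Cw$. Lemma~\ref{compact} gives $h\in\cE$ with
$g\le h\le v$; for $\cE_\infty$ we take $h=g$. This is contrary to the
assumption.

By the Hahn--Banach theorem there are therefore measures $\nu,\mu$ and
$\eta>0$ with $\int\varphi\,d\nu+\int\psi\,d\mu\ge\eta$ on $\mathcal K$. Both
measures are nonnegative, since nonnegative functions may be added to $\varphi$
and $\psi$. The choice $\varphi=g-h$, $\psi=h-v$ gives
\[
\int g\,d\nu-\int v\,d\mu+\int h\,d(\mu-\nu)\ge\eta .
\]
As $h$ ranges over a linear space, (\ref{match}) follows. In particular $\mu$
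and $\nu$ have the same mass and the same first moments. The mass is not zero,
so we may normalize it to one. As $\gamma$ is arbitrary, the mean is $\one$.
This proves the claim for $V_{\rm est}$. For $V_{\rm test}$, letting
$\xi\to\infty$ gives $\int f\,d\mu\le a$, and $\xi=0$ gives $\int g\,d\nu>b$.
Mixing both measures with a small point mass at $\one$ makes the first
inequality strict.
\end{IEEEproof}

Conversely, if $\mu$ and $\nu$ have mean $\one$, satisfy (\ref{match}), and
$\int f\,d\mu\le a$, then integration of (\ref{cert}) shows that every
certificate in $\cE$ has level at least $\int g\,d\nu$. Thus $B_c$ describes the
upper boundary of an enlarged joint range, in which $f$ and $g$ may be evaluated
on two different measures that $\cE_c$ cannot tell apart.

Fix a real radial Schwartz function $K$ on $\mathbb R^d$ whose Fourier transform
$\int e^{-is\cdot y}K(y)\,dy$ equals $1$ near the origin and vanishes outside the
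unit ball.

\begin{proposition}\label{limits}
The infima $B_c$, $B^{(m)}$ and $B_\infty$ are attained when finite. Moreover:
\begin{enumerate}
\item $B^{(1)}=D_g^{\max}$, and $B_c$ increases to $B_0=B^{(M)}$ as
$c\downarrow0$. If $d=2$, or if $f(t)=o(t^2)$ at infinity, then
$B_0=D_g^{\max}$.
\item $B_c$ decreases to $B_\infty$ as $c\to\infty$, and $B_\infty$ is the
supremum of $y$ over the points $(x,y)$ of the joint range of $(D_f,D_g)$ with
$x\le a$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Certificates of bounded level have bounded multipliers, as in the last proof.
They are therefore uniformly bounded by $C(1+|t|)^M$. Lemma~\ref{compact} gives
attainment, the limit as $c\downarrow0$, and $B_0=B^{(M)}$. The best level of an
affine majorant $h$ of $g$ is $h(\one)$, and the least such value is
$D_g^{\max}$. If $d=1$ and $f(t)=o(t^2)$, every polynomial certificate is affine.
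The same holds for $d=2$, by Lemma~\ref{compact} with $N=1$.

For the second part, the inequality between the outer members of (\ref{cert})
can be integrated over any pair $(P,Q)$. For $d=1$ we put $t=p/q$ and multiply by
$q$, passing to the limit where $q=0$. For $d=2$ we put $t=(p,q)$, with densities
relative to $(P+Q)/2$. Hence $D_f\le a$ implies $D_g\le B_\infty$. If
$b<B_\infty$, Lemma~\ref{dual} gives $\mu=\nu$ with $\int f\,d\mu<a$ and
$\int g\,d\mu>b$. These integrals form a point of the joint range. For $d=1$ take
$Q=\mu$ and $dP=t\,d\mu$. For $d=2$ take the two coordinates as densities
relative to $\mu$.

Finally, let $\tau=2\sqrt c\ge1$ and define
\[
h_0(x^2)=\int g\big((x+y/\tau)^2\big)K(y)\,dy .
\]
The right side is even in each coordinate, and its Fourier transform is
supported in the ball of radius $\tau$. By the Paley--Wiener--Schwartz theorem
$h_0\in\cE_c$. By (\ref{mod}) we have $|h_0-g|\le\eta G$, where
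\[
\eta=\int\varpi\big((\|y\|+\|y\|^2)/\tau\big)|K(y)|\,dy\to0
\quad\text{as }c\to\infty .
\]
For $\eta<1$ the function $h=(h_0+\eta(1+|t|))/(1-\eta)$ belongs to $\cE_c$,
because $|t|$ is linear on $\Omega$. It satisfies
\[
g\le h\le\frac{(1+\eta)g+2\eta(1+|t|)}{1-\eta}.
\]
Thus $B_\infty\le B_c\le((1+\eta)B_\infty+2\eta(1+d))/(1-\eta)$.
\end{IEEEproof}

\section{Poisson counts}

Suppose that the size of each sample is Poisson distributed with mean
$\lambda k$, where $0<\lambda\le1$. Then the cells are independent. A cell with
parameter $t$ yields a vector $X$ of $d$ independent Poisson counts with mean
$\lambda t$. For an entire function $h(t)=\sum_ra_rt^r$, in multi-index notation,
put
\[
\hat h(X)=\sum_ra_r\lambda^{-|r|}\prod_{l=1}^dX_l(X_l-1)\cdots(X_l-r_l+1).
\]
The sum is finite for each $X$, and $\E\hat h(X)=h(t)$ by absolute convergence.
Let $Z$ be a vector of $d$ independent complex Gaussian variables, each with
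density $\pi^{-1}e^{-|z|^2}$. Products and square roots of vectors are taken
coordinatewise.

\begin{lemma}\label{unbiased}
For a real polynomial $h$,
\begin{equation}
\E\,\hat h(X)^2=\E\big|h\big(t+\sqrt{t/\lambda}\,Z\big)\big|^2. \label{gauss}
\end{equation}
If $h\in\cE_c$ and $|h|\le C(1+|t|)^M$ on $\Omega$, then
\begin{equation}
\E\,\hat h(X)^2\le C(1+|t|)^{2M}\lambda^{-2M-d}\,e^{c/\lambda}. \label{second}
\end{equation}
\end{lemma}

\begin{IEEEproof}
In one coordinate, with $Y=t+\sqrt{t/\lambda}\,Z$,
\[
\E\big[(1+u/\lambda)^X(1+v/\lambda)^X\big]=e^{t(u+v+uv/\lambda)}
=\E\,e^{uY+v\overline Y}.
\]
Comparing coefficients of $u^rv^s$, and using independence of the coordinates,
gives (\ref{gauss}).

For $h\in\cE_c$ apply (\ref{gauss}) to the Taylor polynomials. By Cauchy's
estimates they are dominated by $Ce^{C|t|}$ on $\mathbb C^d$. Fatou's lemma on
the left and dominated convergence on the right show that (\ref{gauss}) holds
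with $\le$ in place of equality.

Put $\zeta=Z/\sqrt\lambda$ and choose $z$ with $z^2=t+\sqrt t\,\zeta$. In each
coordinate, writing $z=x+iy$,
\[
t|\zeta|^2=|z^2-t|^2=(x^2+y^2-t)^2+4ty^2\ge4ty^2 .
\]
A coordinate with $t=0$ has $z=0$. Hence $\|\im z\|\le\|\zeta\|/2$. Also
$1+\|z\|^2\le(1+|t|)(1+\|\zeta\|)$. By (\ref{pl}),
\[
\E\,\hat h(X)^2\le C(1+|t|)^{2M}\int_0^\infty
\Big(1+\frac{\rho}{\sqrt\lambda}\Big)^{2M}\rho^{2d-1}
e^{2\rho\sqrt{c/\lambda}-\rho^2}\,d\rho .
\]
Completing the square gives (\ref{second}).
\end{IEEEproof}

An average over $k$ cells can absorb the factor $e^{c/\lambda}$ when $\lambda$
exceeds $c/\ln k$ by a constant factor greater than one. Large cells need a
different estimator.

\begin{lemma}\label{stat}
Let $c>0$, let $h\in\cE_c$ satisfy $g\le h\le C(1+|t|)^M$, and assume that
$\liminf n\ln k/k>c$. There are a randomized statistic $S$ of the samples of size
$n$ and numbers $\epsilon_k\to0$ with the following property. For every $(P,Q)$
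in the problem there is a number $W$ with $D_g\le W\le\langle h\rangle$ and
\[
\E(S-W)^2\le\epsilon_k^2(1+D_g)^2 .
\]
For $g=\phi_1$ one can take $\epsilon_k$ bounded by a constant times a negative
power of $k$.
\end{lemma}

\begin{IEEEproof}
Choose $c'$ with $c<c'<\liminf n\ln k/k$, and $\eta>0$ with $c/c'+2M\eta<1$. Put
$\lambda=c'/\ln k$ and $L=k^\eta$. From each unknown distribution take a main
Poisson sample of mean size $\lambda k$ and an independent auxiliary Poisson
sample of mean size $k/L$. For a cell with main counts $X$, let $Y=\hat h(X)$ if
no auxiliary observation falls in the cell, and let $Y=g(X/\lambda)$ otherwise.
The first case has probability $\theta(t)=e^{-|t|/L}$. Let $S$ be the average of
$Y$ over the cells and put
\[
W=\langle\theta h+(1-\theta)g\rangle,\qquad
\rho_k^2=\sup_t\frac{(1-\theta(t))\,\E(g(X/\lambda)-g(t))^2}{G(t)^2}.
\]

We first show that $\rho_k\to0$. Let $R=|X/\lambda-t|/(1+|t|)$. The usual bound
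on central Poisson moments gives, for every $p\ge1$,
\[
(\E R^p)^{1/p}\le C_p\,\frac{1+\sqrt{\lambda|t|}}{\lambda(1+|t|)} .
\]
By (\ref{mod}) the quotient defining $\rho_k^2$ is at most
$(1-\theta)\E\varpi(R)^2$. For $|t|\le\sqrt L$ this is at most
$CL^{-1/2}\lambda^{-2M}$. For $|t|>\sqrt L$ we have
$(\E R^p)^{1/p}\le C_p(\lambda\sqrt L)^{-1/2}$. Since
$\varpi(r)\le\varepsilon+C_\varepsilon r^M$ for every $\varepsilon>0$, it follows
that $\rho_k\to0$. For $g=\phi_1$ the explicit form of $\varpi$ gives a negative
power of $k$.

The bias of $Y$ as an estimator of $\theta h+(1-\theta)g$ is at most
$\rho_kG(t)$ in modulus. By (\ref{second}) and
$\theta(t)(1+|t|)^{2M}\le CL^{2M}$,
\[
\operatorname{Var}Y\le\E(Y-g(t))^2\le k^{c/c'+2M\eta+o(1)}+\rho_k^2G(t)^2 .
\]
Using $\sum_iG(t_i)^2\le k^2\langle G\rangle^2$ and
$\langle G\rangle=1+d+D_g$, we obtain
\[
\E(S-W)^2\le k^{c/c'+2M\eta-1+o(1)}+2\rho_k^2(1+d+D_g)^2 .
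\]

The Poisson samples can be cut from the samples of size $n$, except on an event
whose probability decays faster than any power of $k$. On that event put $S=0$.
Since $0\le W\le Ck^M$, the additional error is negligible.
\end{IEEEproof}

We turn to the converse. For a probability measure $\mu$ on $\Omega$ let
$\pi_\mu$ be the law of $X$ when $t$ is drawn from $\mu$. Let $\omega$ be the
product of $d$ copies of the density $\frac{M+1}{M}(1+t/M)^{-M-2}$ on
$[0,\infty)$. It has mean $\one$ and finite $M$-th moment. Write
$\mu_\kappa=(1-\kappa)\mu+\kappa\omega$.

\begin{lemma}\label{close}
Let $0<c'<c$ and $\lambda=c'/\ln k$. There is an integer $N>M$ such that the
following holds. If $\mu$ and $\nu$ have finite $N$-th moments and satisfy
(\ref{match}) for $\cE_c$, then for every fixed $\kappa\in(0,1)$
\[
\big\|\pi_{\mu_\kappa}^{\otimes k}-\pi_{\nu_\kappa}^{\otimes k}\big\|_1\to0 .
\]
\end{lemma}

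\begin{IEEEproof}
Choose $\eta>0$ with $d(M+2)\eta<c/c'-1$, and an integer $N>\max(M,1/\eta)$.
The Laguerre polynomials $L_j$ are orthonormal for $e^{-y}dy$ on $[0,\infty)$,
they satisfy $|L_j(y)|\le e^{y/2}$, and
\[
\sum_{j\ge0}e^{-x}\frac{x^j}{j!}L_j(y)=J_0(2\sqrt{xy}),
\]
where $J_0$ is the Bessel function \cite[Secs.~5.1 and 7.21]{Sz}. With
$\Delta_j=\pi_\mu(j)-\pi_\nu(j)$ we therefore have, for $y\in\Omega$,
\[
H(y):=\sum_j\Delta_j\prod_{l=1}^dL_{j_l}(y_l)
=\int\prod_{l=1}^dJ_0\big(2\sqrt{\lambda y_lt_l}\big)\,d(\mu-\nu)(t).
\]
Here $t_l$ denotes a coordinate of $t$. Since $|J_0(z)|\le e^{|\im z|}$, the
integrand is bounded by $1$ on $\Omega$, and by the Cauchy--Schwarz inequality it
belongs to $\cE_{\lambda|y|}$. Thus $|H|\le2$, and $H(y)=0$ for
$|y|\le c/\lambda$. Parseval's identity gives
\begin{equation}
\sum_j\Delta_j^2=\int_\Omega H(y)^2e^{-|y|}\,dy
\le4(1+c/\lambda)\,e^{-c/\lambda}=k^{-c/c'+o(1)}. \label{parseval}
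\end{equation}

In one coordinate, the substitution $x=\lambda t$ and Jensen's inequality for the
gamma density $e^{-x}x^j/j!$ give
\[
\pi_\omega(j)\ge\lambda^{-1}\Big(1+\frac{j+1}{M\lambda}\Big)^{-M-2}.
\]
In $d$ coordinates it follows that $\pi_\omega(j)\ge k^{-d(M+2)\eta-o(1)}$ for
$|j|\le k^\eta$. The $N$-th moments of $\pi_\mu$ and $\pi_\nu$ are bounded
uniformly in $\lambda\le1$. Using
$(\sqrt x-\sqrt y)^2\le\min\{(x-y)^2/x,\,|x-y|\}$ and Markov's inequality, we get
\begin{align*}
\sum_j\Big(\sqrt{\pi_{\mu_\kappa}(j)}-\sqrt{\pi_{\nu_\kappa}(j)}\Big)^2
&\le\sum_{|j|\le k^\eta}\frac{\Delta_j^2}{\kappa\pi_\omega(j)}
+\sum_{|j|>k^\eta}|\Delta_j|\\
&\le k^{-c/c'+d(M+2)\eta+o(1)}+Ck^{-\eta N}=o(1/k).
\end{align*}
The squared Hellinger distance is subadditive on products, and the claim follows.
\end{IEEEproof}

The last lemma is the standard passage from mixtures to samples of fixed size.

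\begin{lemma}\label{prior}
Let $\mu$ have mean $\one$ and finite $M$-th moment. There is a random pair
$(P,Q)$ on $k$ cells, with $Q$ uniform if $d=1$, such that
$D_f\to\int f\,d\mu$ and $D_g\to\int g\,d\mu$ in probability. If
$\lambda k\to\infty$ and $\limsup n/(\lambda k)<1$, then the unconditional law of
the samples of size $n$ is within $o(1)$ in total variation of the image of
$\pi_\mu^{\otimes k}$ under a Markov kernel that does not depend on $\mu$.
\end{lemma}

\begin{IEEEproof}
Draw $u_1,\dots,u_k$ independently from $\mu$, and let $\bar u$ be their average.
Put $t_i=u_i/\bar u$ coordinatewise; if a coordinate of $\bar u$ vanishes, put
$t_i=\one$. By the law of large numbers $\bar u\to\one$, and the averages of $f$,
$g$, $F$ and $G$ over the $u_i$ converge to their integrals. By (\ref{mod}),
replacing $u_i$ by $t_i$ changes the first two averages by $o(1)$.

Given the $u_i$, take independent Poisson counts with means $\lambda u_i$. Their
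unconditional law is $\pi_\mu^{\otimes k}$. For each of the $d$ coordinates, list
the cells with these multiplicities in random order. This gives independent
samples of Poisson length from the unknown distributions. The lengths exceed $n$
with probability tending to one. The kernel keeps the first $n$ entries of each
list, and returns an arbitrary value if a list is too short.
\end{IEEEproof}

\section{Sample sizes}

By Proposition~\ref{limits}, for $0<c<\infty$,
\[
B_\infty\le B_c\le B_0=B^{(M)}\le\dots\le B^{(2)}\le B^{(1)}=D_g^{\max}.
\]
For $b>D_g^{\max}$ the alternative is empty. The next theorem covers every other
$b$, except for the finitely many values $B_\infty,B^{(M)},\dots,B^{(1)}$.

\begin{theorem}\label{main}
Consider (\ref{hyp}) with fixed $a>0$ and $b$, either for $d=1$ with $Q$ uniform
and $f,g$ moderate, or for $d=2$ with $f,g$ bounded. Let $0<\delta<1$.
\begin{enumerate}
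\item If $b<B_\infty$, the two hypotheses intersect for all large $k$.
\item If $B_\infty<b<B_0$, then the numbers
\[
c_-=\sup\{c:B_c>b\},\qquad c_+=\inf\{c:B_c<b\}
\]
satisfy $0<c_-\le c_+<\infty$, and
\[
e_k(n)\to1\ \text{ if }\ \limsup\frac{n\ln k}{k}<c_-,\qquad
e_k(n)\to0\ \text{ if }\ \liminf\frac{n\ln k}{k}>c_+ .
\]
For $d=2$ we always have $c_-=c_+$. For $d=1$ this holds for all $b$ outside a
countable set depending on $f$, $g$ and $a$. Whenever $c_-=c_+$,
\[
n_k(\delta)\sim c_+\,\frac{k}{\ln k}.
\]
\item If $B^{(m)}<b<B^{(m-1)}$ for some $m\ge2$, which can only happen for $d=1$,
then $n_k(\delta)/k^{1-1/m}$ is bounded away from $0$ and $\infty$ as
$k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Part 1.} Lemma~\ref{dual} for $\cE_\infty$ gives one measure $\mu$ with
$\int f\,d\mu<a$ and $\int g\,d\mu>b$. The random pair of Lemma~\ref{prior}
satisfies both hypotheses with probability tending to one.

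\emph{Part 2.} The bounds on $c_\pm$ follow from Proposition~\ref{limits}.

Let $c_+<c<\liminf n\ln k/k$. Take a certificate $h\in\cE_c$ of level $b_1<b$, and
reject $H_0$ when the statistic of Lemma~\ref{stat} exceeds $b_2=(b_1+b)/2$.
Under $H_0$ we have $D_g\le W\le\langle h\rangle\le b_1$. Under $H_1$ we have
$W\ge D_g\ge b$. By Chebyshev's inequality the two error probabilities are at
most
\[
\epsilon_k^2\Big(\frac{1+b_1}{b_2-b_1}\Big)^2\qquad\text{and}\qquad
\epsilon_k^2\sup_{y\ge b}\Big(\frac{1+y}{y-b_2}\Big)^2 .
\]
Both tend to zero.

Next let $\limsup n\ln k/k<c'<c<c_-$, and take $N$ from Lemma~\ref{close}. Since
$B_c>b$, Lemma~\ref{dual} gives $\mu$ and $\nu$ satisfying (\ref{match}) for
$\cE_c$. For small $\kappa$ we still have $\int f\,d\mu_\kappa<a$ and
$\int g\,d\nu_\kappa>b$. The two random pairs of Lemma~\ref{prior} then satisfy
$H_0$ and $H_1$, respectively, with probability tending to one. By
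Lemmas~\ref{close} and~\ref{prior} the laws of their samples differ by $o(1)$ in
total variation. Hence $e_k(n)\to1$.

If $c_-<c_+$, then $B_c=b$ on the interval $(c_-,c_+)$. Different values of $b$
give disjoint intervals, so there are at most countably many such $b$. Suppose
that this happens for $d=2$. Take $c\in(c_-,c_+)$ and a certificate $h\in\cE_c$
of level $b$. Write the upper bound in (\ref{cert}) as $v_0+\xi f+\gamma\cdot t$.
Evaluation at $t=0$ shows that $v_0\ge0$. Since $f$ and $g$ are homogeneous,
$s^{-1}h(st)$ is a certificate in $\cE_{sc}$ of level $b-v_0+v_0/s$, for every
$s>0$. If $v_0>0$, then $B_{sc}<b$ for all $s>1$, contrary to $c<c_+$. If
$v_0=0$, then $B_{sc}\le b$ for all $s>0$, contrary to $c_->0$.

\emph{Part 3.} By Proposition~\ref{limits} we have $d=1$. Take a certificate
$h\in\cE^{(m)}$ of level $b_1<b$. It is nonnegative, and its degree is exactly $m$
because $b<B^{(m-1)}$. Hence $(1+t)^m\le C(1+h(t))$. Use a Poisson sample with
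$\lambda=n/(2k)$, let $S$ be the average of $\hat h(X)$ over the cells, and put
$W=\langle h\rangle=\E S$. By (\ref{gauss}),
\[
\operatorname{Var}\hat h(X)=\sum_{r=1}^m\frac{t^rh^{(r)}(t)^2}{r!\,\lambda^r}
\le C\sum_{r=1}^m\lambda^{-r}(1+t)^{2m-r}.
\]
Moreover
\[
\sum_i(1+t_i)^{2m-r}\le\Big(\sum_i(1+t_i)^m\Big)^{2-r/m}\le Ck^{2-r/m}(1+W)^2 .
\]
So $\operatorname{Var}S\le C(1+W)^2/(\lambda k^{1/m})$ when
$\lambda k^{1/m}\ge1$. We have $W\le b_1$ under $H_0$ and $W\ge b$ under $H_1$.
If $n$ is a sufficiently large multiple of $k^{1-1/m}$, Chebyshev's inequality
makes the total error less than $\delta/2$. The Poisson sample is larger than $n$
with probability $o(1)$.

For the lower bound apply Lemma~\ref{dual} to $\cE^{(m-1)}$, with
$N>\max(M,m)$. The moments of $\mu$ and $\nu$ agree up to order $m-1$. For $j<m$
the function $e^{-x}x^j/j!$ differs from its Taylor polynomial of degree $m-1$ by
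at most $Cx^m$ on $[0,\infty)$. A Poisson variable of mean $x$ is at least $m$
with probability at most $x^m/m!$. Therefore
$\|\pi_\mu-\pi_\nu\|_1\le C\lambda^m$. For $n=\lfloor\eta k^{1-1/m}\rfloor$ and
$\lambda=2n/k$, Lemma~\ref{prior} gives
\[
e_k(n)\ge1-Ck\lambda^m-o(1)\ge1-C(2\eta)^m-o(1).
\]
This exceeds $\delta$ if $\eta$ is small and $k$ is large.
\end{IEEEproof}

The same lemmas solve the estimation problem. Put
\[
A_c(g)=\inf\{\ell(\one):\ \ell\text{ is affine and }|g-h|\le\ell
\text{ on }\Omega\text{ for some }h\in\cE_c\}.
\]

\begin{theorem}\label{est}
Let $g$ be bounded and $d\in\{1,2\}$, or let $g=\phi_1$ and $d=1$. If
$n\ln k/k\to c\in(0,\infty)$, then
\[
\inf_S\sup\big(\E(S-D_g(P,Q))^2\big)^{1/2}\to A_c(g)<\infty .
\]
The infimum is over all estimators, and the supremum is over the $d$ unknown
distributions on $k$ cells.
\end{theorem}

\begin{IEEEproof}
For bounded $g$, finiteness follows by taking $h=0$. For $\phi_1$ consider
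$\psi(x)=x^2\ln x^2$. Since $\psi'''(x)=4/x$, the value $\psi(x+y)$ differs from
the second order Taylor polynomial at $x$ by at most $C(1+|y|)^3$, uniformly for
$|x|\ge1$. The moments of $K$ of positive order vanish. So convolution of $\psi$
with any normalized dilate of $K$ changes it by a bounded function, and
$A_c(\phi_1)<\infty$.

In both cases $|s^{-1}g(st)-g(t)|\le o(1)(1+|t|)$ as $s\to1$. For bounded $g$ this
follows from (\ref{mod}), and for $\phi_1$ by direct calculation. Replacing $h$
by $s^{-1}h(st)$ gives $A_{sc}\le\max(1,1/s)A_c+o(1)$, where the last term does
not depend on $c$. Hence $A_c$ is continuous in $c$.

Let $0<c'<c$ and $|g-h|\le\ell$ with $h\in\cE_{c'}$. Apply Lemma~\ref{stat} to
$h+\ell$. Then $D_g\le W\le D_g+2\ell(\one)$. Also $\epsilon_k(1+D_g)\to0$
uniformly, because $D_g$ is bounded or, for $\phi_1$, at most $\ln k$. The
estimator $S-\ell(\one)$ has error at most $\ell(\one)+o(1)$. So the upper limit
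of the minimax error is at most $A_{c'}$.

Now let $c<c'<c''$ and $0\le\varepsilon<A_{c''}$. If $g\le h\le v$ with
$h\in\cE_{c''}$ and $v\in V_{\rm est}$, then $\ell=(v-g)/2$ satisfies
$|g-(h-\ell)|\le\ell$ and $\ell(\one)=\varepsilon$, which is impossible. Thus
Lemmas~\ref{dual}, \ref{close} and~\ref{prior} apply, with $\lambda=c'/\ln k$ and
$\kappa$ small. They give two random pairs whose sample laws differ by $o(1)$ and
for which $D_g$ converges in probability to numbers $x_0$ and $x_1$ with
$\Lambda=x_1-x_0>2\varepsilon$. Every estimator satisfies
\[
\min(|S-x_0|,\Lambda)+\min(|S-x_1|,\Lambda)\ge\Lambda .
\]
Hence one of its two average absolute errors is at least $\Lambda/2-o(1)$. The
lower limit of the minimax error is therefore at least $A_{c''}$. Continuity of
$A_c$ completes the proof.
\end{IEEEproof}

\section{Examples}\label{ex}

All examples concern $d=1$.

\subsection{Power divergences of equal order}

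Let $f=g=\phi_\alpha$ with $\alpha\ge1$, and let $b>a$. Then $B_\infty=a$. If
$\alpha=m\ge2$ is an integer, then $B^{(m)}=a$ and $B^{(m-1)}=\infty$, so the
sample size has order $k^{1-1/m}$, in agreement with \cite{AOST}. For all other
$\alpha\ge1$ no polynomial has the growth of $\phi_\alpha$, so $B_0=\infty$. Part
2 of Theorem~\ref{main} then applies however large $b$ is.

\subsection{Power divergence of order 3 and total variation}

Here the exponent changes with the thresholds. Let $f=\phi_3$, $g(t)=|t-1|$ and
$0<a<1/2$. Define $v\in(0,1)$ by $(1+v)^2=1+6a$. Since $f$ is a cubic,
$B^{(3)}=B_\infty$.

If $\mu$ has mean one and $\int f\,d\mu\le a$, then
$(\int t^2d\mu)^2\le\int t^3d\mu\le(1+v)^2$. So the variance of $\mu$ is at most
$v$. This is the boundary of the joint range of orders 2 and 3 found in
\cite{HV}. Any $\nu$ with the same first two moments has
$\int g\,d\nu\le\sqrt v$. Equality holds when $\mu$ is supported on $\{0,1+v\}$
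and $\nu$ is uniform on $\{1-\sqrt v,1+\sqrt v\}$. By Lemma~\ref{dual} and the
remark after it, $B^{(2)}=\sqrt v$.

The value $B_\infty$ is attained by a measure, because the third moments are
bounded. It could equal $\sqrt v$ only if this measure were supported on both
two-point sets, which is impossible. Hence $B_\infty<\sqrt v$. The sample size
has order $\sqrt k$ for $\sqrt v<b<2$, and order $k^{2/3}$ for
$B_\infty<b<\sqrt v$.

\subsection{Total variation in both hypotheses}

Let $f(t)=g(t)=|t-1|$ and $0<a<b<2$. Then $B_\infty=a$ and $B_0=2$. Bernstein's
constant is
\[
\beta=\inf_H\sup_{y\in\mathbb R}\big||y|-H(y)\big|=0.28016\ldots,
\]
where $H$ ranges over the entire functions of exponential type at most one
\cite{Tim,VC}.

\begin{proposition}
For fixed $a\in(0,2)$ we have $\sqrt c\,(B_c-a)\to(2-a)\beta$ as $c\to\infty$.
Consequently both constants in Theorem~\ref{main} satisfy
\[
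c_\pm\sim\beta^2\Big(\frac{2-a}{b-a}\Big)^2\qquad\text{as }b\downarrow a .
\]
\end{proposition}

\begin{IEEEproof}
Fix $\eta>0$. Take a real even $H_1$ of type at most one that is within
$\beta+\eta/2$ of $|y|$. Let $H_0$ be the convolution of $|y|$ with $K$; its error
decays rapidly. Put $\Phi(y)=(\sin\sigma y)^2/(\sigma y)^2$. For small $\sigma$
the function $H=\Phi H_1+(1-\Phi)H_0$ has type at most $1+\eta$, and
$e(y)=|y|-H(y)$ satisfies $|e|\le\beta+\eta$ and $\sup|ye(y)|<\infty$.

Let $\tau=2\sqrt c/(1+\eta)$. In the identity
\[
|x^2-1|=x^2-1+(x+1)|x-1|-(x-1)|x+1|
\]
replace $|x\mp1|$ by $H(\tau(x\mp1))/\tau$. The result is even in $x$ and has the
form $h_0(x^2)$ with $h_0\in\cE_c$. As $ye(y)$ is bounded, we have uniformly in
$t\ge0$
\[
|h_0(t)-g(t)|\le\frac2\tau\big|e\big(\tau(\sqrt t-1)\big)\big|+O(\tau^{-2})
\le2\rho\min(t,1)+\rho',
\]
where $\rho=(\beta+\eta)/\tau$ and $\rho'=O(\tau^{-2})$. Since
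$2\min(t,1)=1+t-g(t)$, the function $h=(h_0+\rho(1+t)+\rho')/(1+\rho)$ satisfies
\[
g\le h\le\frac{(1-\rho)g+2\rho(1+t)+2\rho'}{1+\rho}.
\]
It is a certificate of level $a+2\rho(2-a)+O(\tau^{-2})$. Letting $c\to\infty$
and then $\eta\to0$ gives the upper bound.

For the lower bound take a certificate $h\in\cE_c$ of level $B_c=a+\varepsilon$.
We know that $\varepsilon=O(c^{-1/2})$. At $t=0$, at $t=1$ and as $t\to\infty$,
(\ref{cert}) gives
\[
1\le a+\varepsilon+\xi(1-a)-\gamma,\qquad \xi a\le a+\varepsilon,\qquad
1\le\xi+\gamma .
\]
The first and third inequalities add up to $(1-\xi)(2-a)\le\varepsilon$. It
follows that $\xi\to1$, $\gamma\to0$ and
$a+\varepsilon-\xi a\le2\varepsilon/(2-a)$. The functions
\[
y\mapsto\sqrt c\;h\Big(\big(1+y/(2\sqrt c)\big)^2\Big)
\]
have type at most one and are bounded by $C(1+y^2)$ on $\mathbb R$. By the
Phragm\'en--Lindel\"of theorem they form a normal family. Along a suitable
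subsequence their limit $H$ has type at most one and satisfies
\[
|y|\le H(y)\le|y|+\frac{2}{2-a}\liminf_{c\to\infty}\varepsilon\sqrt c .
\]
By the definition of $\beta$, the last term is at least $2\beta$.
\end{IEEEproof}

\subsection{Information divergence and entropy}

For uniform $Q$ the entropy of $P$ is $\ln k-D_{\phi_1}(P,Q)$. By
Theorem~\ref{est}, the minimax root mean square error for estimating entropy from
$(c+o(1))k/\ln k$ observations converges to $A_c(\phi_1)$. The substitution
$h(t)\mapsto c\,h(t/c)$ maps $\cE_c$ onto $\cE_1$ and changes $t\ln t$ only by a
linear term. Hence
\[
A_c(\phi_1)=\min\Big\{\frac uc+v:\ |t\ln t-h(t)|\le u+vt
\text{ on }[0,\infty)\text{ for some }h\in\cE_1\Big\}.
\]
Let $A=\min_{h\in\cE_1}\sup_{t\ge0}|t\ln t-h(t)|$. The minima exist by
Lemma~\ref{compact}. The number $A$ is finite by the proof of Theorem~\ref{est},
and it is positive because $t\ln t$ is not entire. Taking $v=0$ shows that
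$cA_c(\phi_1)\le A$. So the minimizers have $u\le A$ and $0\le v\le A/c$, and
Lemma~\ref{compact} gives
\[
A_c(\phi_1)\sim A/c\qquad\text{as }c\to\infty .
\]
Thus, when first $k$ and then $c=n\ln k/k$ tend to infinity, the rate
$k/(n\ln k)$ of \cite{VV2,WY,JVHW} holds with the exact constant $A$.

\begin{thebibliography}{99}

\bibitem{HV} P. Harremo\"es and I. Vajda, ``On pairs of $f$-divergences and their
joint range,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:1007.0097.

\bibitem{GSS} A. Guntuboyina, S. Saha, and G. Schiebinger, ``Sharp inequalities
for $f$-divergences,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{HV2} P. Harremo\"es and I. Vajda, ``On Bahadur efficiency of power
divergence statistics,'' arXiv:1002.1493, 2010.

\bibitem{Pan} L. Paninski, ``A coincidence-based test for uniformity given very
sparsely sampled discrete data,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

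\bibitem{VV1} G. Valiant and P. Valiant, ``Estimating the unseen: an
$n/\log(n)$-sample estimator for entropy and support size, shown optimal via new
CLTs,'' in \emph{Proc. STOC}, 2011.

\bibitem{VV2} G. Valiant and P. Valiant, ``The power of linear estimators,'' in
\emph{Proc. FOCS}, 2011.

\bibitem{WY} Y. Wu and P. Yang, ``Minimax rates of entropy estimation on large
alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, 2016.

\bibitem{JVHW} J. Jiao, K. Venkat, Y. Han, and T. Weissman, ``Minimax estimation
of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory},
vol.~61, 2015.

\bibitem{JHW} J. Jiao, Y. Han, and T. Weissman, ``Minimax estimation of the $L_1$
distance,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{CJKL} C. L. Canonne, A. Jain, G. Kamath, and J. Li, ``The price of
tolerance in distribution testing,'' in \emph{Proc. COLT}, 2022; arXiv:2106.13414.

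\bibitem{KMWB} L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan, ``Testing
imprecise hypotheses,'' arXiv:2510.20717, 2025.

\bibitem{DKW} C. Daskalakis, G. Kamath, and J. Wright, ``Which distribution
distances are sublinearly testable?'' in \emph{Proc. SODA}, 2018; arXiv:1708.00002.

\bibitem{AOST} J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi, ``Estimating
R\'enyi entropy of discrete distributions,'' \emph{IEEE Trans. Inf. Theory},
vol.~63, 2017.

\bibitem{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the
$L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields},
vol.~113, 1999.

\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Dualizing Le Cam's method for functional
estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.

\bibitem{RRSS} S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, ``Strong lower
bounds for approximating distribution support size and the distinct elements
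problem,'' \emph{SIAM J. Comput.}, vol.~39, 2009.

\bibitem{CL} T. T. Cai and M. G. Low, ``Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional,'' \emph{Ann.
Statist.}, vol.~39, 2011.

\bibitem{JPW} S. Jana, Y. Polyanskiy, and Y. Wu, ``Extrapolating the profile of a
finite population,'' in \emph{Proc. COLT}, 2020.

\bibitem{Boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American
Mathematical Society, 1975.

\bibitem{Tim} A. F. Timan, \emph{Theory of Approximation of Functions of a Real
Variable}. Pergamon Press, 1963.

\bibitem{VC} R. S. Varga and A. J. Carpenter, ``On the Bernstein conjecture in
approximation theory,'' \emph{Constr. Approx.}, vol.~1, 1985.

\end{thebibliography}

\end{document}
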